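# The Price of Separate Outcome Models in Natural Experiments: A Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators, including the Double-Double estimator of Witter and Musco, usually fit one model to the treated outcomes and another to the control outcomes. We determine what this separation costs in a finite population with bounded outcomes and independent assignments of known probability.

Suppose that one of $M\ge n$ candidate adjustments has zero variance. For every propensity vector, we find the minimax squared error up to universal constants, both over all estimators and over those that process the two arms separately and subtract. With balanced assignment and $M\le 2^n$, the rates are $\log M/n^2$ and $\sqrt{\log M}/n^{3/2}$. No choice of weights, loss, model or split removes the gap. For $M=n$ and propensities with polynomial tails, the gap is unbounded exactly when the tail exponent exceeds three.

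We also give an unbiased estimator with separate fits that competes with the best candidate even when neither arm's outcomes can be learned. When propensities are bounded away from 0 and 1, its excess standard deviation has the optimal order. It can take exponential time. Under the same overlap condition, a Lasso variant is optimal among separate fits for $\ell_1$ balls with many features, up to a logarithmic factor.

## 1 Introduction

We study regression adjustment in natural experiments, where the analyst does not control who is treated. An adjustment subtracts a prediction from each observed outcome before weighting by the inverse propensity. We ask how much accuracy is lost when that prediction is assembled from two separately trained models.

### 1.1 Two Models or One

Witter and Musco [WM24] derive the exact variance of a doubly robust estimator with split training. Its first term is the squared error in predicting a weighted sum of the two potential outcomes. They bound this term by two losses, one per arm, and obtain Double-Double by minimizing the losses separately. They present separate learning as an advantage over learning a single function.

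Passing to two losses can lose accuracy, since errors in the two arms may cancel. One might hope to recover the cancellation with better weights or a better learner. We find how much of it any such change can recover.

### 1.2 Treatment Effect Estimation

There are $n$ units with fixed outcomes $y_i^{(1)},y_i^{(0)}\in[-1,1]$. The assignments $z_i\sim\mathrm{Bernoulli}(p_i)$ are independent, the $p_i\in(0,1)$ are known, and we observe $y_i^{(z_i)}$. The target is $\tau=\frac1n\sum_i(y_i^{(1)}-y_i^{(0)})$. Write

$$\sigma_i^2=p_i(1-p_i),\qquad m_i=(1-p_i)y_i^{(1)}+p_iy_i^{(0)},\qquad \langle a,b\rangle=\sum_i\frac{a_ib_i}{\sigma_i^2}.$$

The norm $\|\cdot\|$, gradients and projections all refer to this inner product. The *mass* of a set of units is the sum of their $\sigma_i^2$, and $K=\sum_i\sigma_i^2$ is the total mass.

The doubly robust estimator with predictions $f^{(1)},f^{(0)}$ is

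$$\hat\tau=\frac1n\sum_i\Big[f_i^{(1)}+\frac{z_i(y_i^{(1)}-f_i^{(1)})}{p_i}\Big]-\frac1n\sum_i\Big[f_i^{(0)}+\frac{(1-z_i)(y_i^{(0)}-f_i^{(0)})}{1-p_i}\Big].\tag{1}$$

Its *adjustment* is $\hat y_i=(1-p_i)f_i^{(1)}+p_if_i^{(0)}$. Checking the cases $z_i=0$ and $z_i=1$ gives

$$n(\hat\tau-\tau)=\sum_i\frac{z_i-p_i}{\sigma_i^2}(m_i-\hat y_i).\tag{2}$$

A fixed adjustment $f$ therefore has variance $\|m-f\|^2/n^2$, which is the first variance term of [WM24]. The choice $f=0$ gives the Horvitz–Thompson estimator. For a known set $F\subset\mathbb R^n$ of candidate adjustments, our benchmark is

$$\mathrm{sd}_F=\min_{f\in F}\|m-f\|/n.$$

We call an estimator **separable** if $\hat\tau=A_1-A_0$, where $A_1$ uses no control outcome and $A_0$ uses no treated outcome. Both may use the covariates, $p$, $F$, the whole vector $z$, and shared randomness.

By (1), any doubly robust estimator that fits each arm on its own outcomes is separable. This holds for any weights, with or without splitting, and with true or fitted propensities. Horvitz–Thompson and propensity stratification are separable too. Networks that train a shared representation on both arms need not be.

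### 1.3 Related Work

Identity (2) is standard; see Wu and Gagnon-Bartsch [WG18]. Fitting an adjustment by minimizing an estimate of the variance goes back to Rubin and van der Laan [RvdL08], and Spiess [Spi18] uses the single-function loss in Appendix B. Mou, Wainwright and Bartlett [MWB22] prove finite-sample oracle inequalities for weighted regression in an i.i.d. model. Their lower bounds apply to all estimators, so they do not distinguish separate from joint learning. Ghadiri et al. [GAM+23] treat linear adjustment in finite populations.

For conditional effects, separate fits are called T-learners, and they are known to miss simple structure in the effect [KSBY19, CvdS21, Ken23]. The usual analysis adds the errors of the two fits, and so gives nothing when the arms cannot be learned. Our upper bounds allow that case. Our lower bound concerns the scalar $\tau$ and covers every separable estimator.

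The two rates we find under overlap have the form of the model selection and convex aggregation rates of Tsybakov [Tsy03]. Here the slower rate appears although the benchmark is still the best single candidate.

We borrow several tools:

- Our learner is an entropy-regularized form of Q-aggregation [DRZ12], applied to integer combinations of the candidates.
- The lower bound combines the cycle obstruction to approximation by sums [DS51] with a score calculation of van Trees type [GL95].
- We also use exponential weights [CL06] and Occam's razor [BEHW87].

### 1.4 Our Contributions

1. For every propensity vector, we find the minimax error of separable and of unrestricted estimators when one of $M\ge\max\{3,K\}$ candidates is exact (Theorem 1).
2. We construct a stratified population that is hard for every separable estimator, biased or not (Theorem 3).
3. We change only the learner in the split-training algorithm of [WM24], and match this lower bound under overlap without assuming that any candidate is exact (Theorem 4).
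4. Under overlap, we give a polynomial-time variant for $\ell_1$ balls. It is nearly optimal among separable estimators when there are at least $n^{2/3}$ features (Theorem 5).

## 2 Minimax Error

Define

$$R_{\rm all}=\sup_{|F|\le M}\ \inf_{\hat\tau}\ \sup_{y:\,m\in F}\mathbb E(\hat\tau-\tau)^2,$$

and define $R_{\rm sep}$ by restricting the infimum to separable estimators.

Sort the units by increasing $\sigma_i^2$. Cut the list into consecutive blocks, closing a block as soon as its mass reaches 1. The last block may be lighter. The block sizes satisfy $n_1\ge n_2\ge\cdots$, where $n_b=0$ after the last block. Put

$$\ell=\lfloor\log_2M\rfloor,\qquad H=\sum_{b\le\ell}n_b^2.$$

**Theorem 1.** *For every $n$, every $p\in(0,1)^n$ and every integer $M\ge\max\{3,K\}$,*

$$R_{\rm all}\asymp\frac{H}{n^2},\qquad R_{\rm sep}\asymp\frac{H+\min\{K,\sqrt{K\log M}\}}{n^2}.$$

*The implied constants are universal.*

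The proof is in Appendix C. Every estimator pays $H$, because the rarer outcome may go unobserved throughout a block. The additional term is the price of separation. Units with moderate propensities contribute most to it.

When $\log M\le K$, the theorem gives the following orders.

| Propensities | $R_{\rm all}$ | $R_{\rm sep}$ |
|---|---|---|
| All equal to $1/2$ | $\log M/n^2$ | $\sqrt{\log M}/n^{3/2}$ |
| All in $\{\varepsilon,1-\varepsilon\}$, $\varepsilon\le1/2$ | $\log M/(\varepsilon n)^2$ | $\log M/(\varepsilon n)^2+\sqrt{\varepsilon\log M}/n^{3/2}$ |

Natural experiments often have many propensities near 0 or 1. For polynomial tails there is a sharp threshold.

**Corollary 2.** *Fix $\gamma>0$. Let $M=n$, and suppose that the sorted values satisfy $\sigma_i^2\asymp(i/n)^{1/\gamma}$. Then, as $n\to\infty$,*

$$\frac{R_{\rm sep}}{R_{\rm all}}\asymp\max\Big\{1,\Big(\frac n{\log n}\Big)^{\frac{\gamma-3}{2(\gamma+1)}}\Big\}.$$

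So separate learning can be minimax optimal in rate when $\gamma\le3$, and it loses a polynomial factor when $\gamma>3$.

## 3 A Hard Population

For an integer $M\ge3$, put

$$L=1+\max\{0,\log(M/\sqrt K)\},\qquad \Pi=\Pi(M,K)=\min\{K,\ M,\ \sqrt{KL}\}.$$

The ratio $\Pi/K$ is the convex aggregation rate at sample size $K$.

**Theorem 3.** *For every $p$ and every $M\ge3$, there is a set $F$ of at most $M$ candidates such that every separable estimator has*

$$\mathbb E(\hat\tau-\tau)^2\ge\frac{\Pi}{3000\,n^2}$$

*on some population with $m\in F$.*

The construction uses $G$ groups of $k$ strata, each stratum having mass about $\kappa$. A unit in a stratum carries two bits $U_i,V_i$ and has outcomes

$$y_i^{(1)}=p_iU_i,\qquad y_i^{(0)}=-(1-p_i)V_i.$$

Units outside the strata have zero outcomes.

Draw $J$ uniformly from $\{0,\dots,G\}$ and call the strata of group $J$ *active*. None is active if $J=0$. Given $J$, each stratum $b$ is independently one of two types, with equal probability.

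- **Pure.** All units share a fair bit $U_b$. They share $V_b=1-U_b$ if the stratum is active, and $V_b=U_b$ otherwise.
- **Mixed.** Draw $\theta_b$ from the density $\nu(\theta)=1/(\pi\sqrt{\theta(1-\theta)})$. Then draw $U_i=V_i\sim\mathrm{Bernoulli}(\theta_b)$ independently across units.

In stratum $b$ we have $m_i=\sigma_i^2\delta_b$, where $\delta_b\in\{0,\pm1\}$ vanishes outside the active group. Hence $m$ takes at most $G3^k$ values, and these form $F$.

To see the difficulty, consider the treated arm's output for one stratum. To correct an active stratum, that output must change as the bits go from all zeros to all ones. It must then vary with the sample mean on mixed strata, which costs order $1/\kappa$ per unit of mass. Leaving active strata uncorrected costs order $1/G$. Neither arm can tell which group is active, because the law of its data does not depend on $J$. Appendix A proves the resulting bound.

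## 4 Doubly Robust Analysis

Minimizing a loss on each arm does not reach the bound in Theorem 3. Take $p_i=1/2$, $F=\{\mathbf 0,\mathbf 1\}$, $y^{(1)}=\mathbf 1$ and $y^{(0)}=-\mathbf 1$, so that $m=\mathbf 0\in F$. Except with exponentially small probability, Double-Double over $F$ selects $f^{(1)}=\mathbf 1$ and $f^{(0)}=\mathbf 0$. Its variance is then $(1+o(1))/n$.

We instead arrange for the two fits to make errors that cancel. Let

$$u_i=(1-p_i)y_i^{(1)},\qquad v_i=-p_iy_i^{(0)},\qquad\text{so that } m=u-v.$$

> **Algorithm 1: Split training with a common map $P:\mathbb R^n\to\mathbb R^n$**
>
> 1. Place each unit in $S_1$ or $S_2$ by an independent fair coin.
> 2. For $j=1,2$, form
> $$\tilde u^j_i=\frac{2\cdot\mathbb 1\{i\in S_j\}\,z_iu_i}{p_i},\qquad \tilde v^j_i=\frac{2\cdot\mathbb 1\{i\in S_j\}(1-z_i)v_i}{1-p_i}.$$
> 3. For $i\notin S_j$, set $f_i^{(1)}=P(\tilde u^j)_i/(1-p_i)$ and $f_i^{(0)}=-P(\tilde v^j)_i/p_i$.
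> 4. Return (1).

The algorithm is separable, and it is unbiased by (2). We need $P$ to be insensitive to sampling noise and to satisfy $P(w+f)\approx P(w)+f$ for each candidate $f$. We do not need $P(u)$ to be close to $u$.

**Theorem 4.** *Let $|F|\le M$ with $M\ge3$. In place of the bound $[-1,1]$, suppose that $|y_i^{(1)}|\le Bp_i$ and $|y_i^{(0)}|\le B(1-p_i)$ for a known $B>0$.*

*(a) Algorithm 1, with the map below, satisfies*
$$\sqrt{\operatorname{Var}\hat\tau}\le \mathrm{sd}_F+\frac{53B\sqrt\Pi}{n}.$$
*This remains true if $K$ is replaced throughout by an upper bound on the total mass.*

*(b) There is an unbiased estimator, learning from both arms together, with*
$$\operatorname{Var}\hat\tau\le \mathrm{sd}_F^2+\frac{18B^2\log M}{n^2}.$$

If $p_i\in[\eta,1-\eta]$, outcomes in $[-1,1]$ satisfy the hypothesis with $B=1/\eta$. For fixed $\eta$, Theorem 3 then shows that the remainder in (a) has the optimal order for every $M\ge3$ and every $n$. Part (b) is a standard use of exponential weights, included for comparison. Both parts are proved in Appendix B.

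**The lattice map.** Rescale so that $B=1$. Then $|u_i|,|v_i|\le\sigma_i^2$. Clip the $i$th entry of each candidate to $[-2\sigma_i^2,2\sigma_i^2]$, which cannot increase $\mathrm{sd}_F$. List the candidates as $f_1,\dots,f_M$, with repetitions if needed.

If $\Pi=K$, take $P=0$. If $\Pi=M$, take the projection onto the span of the candidates. Otherwise $\Pi=\sqrt{KL}$ and $L<K$, and we set

$$T=\lceil2\sqrt{K/L}\rceil,\qquad s=8T,\qquad Z_\beta=\sum_j\beta_jf_j,$$

$$W(x)=\sum_{\beta\in\mathbb Z^M,\ |\beta|_1\le T}\exp\Big(-2L|\beta|_1-\frac{\|x-Z_\beta\|^2}{4s}\Big),\qquad \Lambda(x)=\frac{\|x\|^2}2+2s\log W(x).$$

The terms in $\|x\|^2$ cancel, so $\Lambda$ is a log-sum-exp of affine functions and is convex. Define

$$x(w)=\arg\min_x\Big\{\Lambda(x)+\tfrac12\|x-2w\|^2\Big\},\qquad P(w)=\nabla\Lambda(x(w))=2w-x(w).$$

Adding a candidate moves a lattice point by one step and changes its log weight by at most $2L$. This is why the two arms' errors nearly cancel.

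**The Lasso map.** A cheaper choice adds the same Gaussian vector to both arms and then runs the Lasso.

**Theorem 5.** *Suppose $p_i\in[\eta,1-\eta]$ and $M\ge3$. Let $F$ be the convex hull of $\pm d_1,\dots,\pm d_M$, where $\|d_j\|^2\le n$. A version of Algorithm 1 that uses at most four Lasso fits satisfies*

$$\sqrt{\operatorname{Var}\hat\tau}\le\mathrm{sd}_F+C_\eta\,n^{-2/3}\log^{1/6}(Mn).$$

*If $K\ge4$ and $M\ge n^{2/3}$, there are such features for which every separable estimator has root mean squared error at least $c_\eta n^{-2/3}$ on some population with $m\in F$.*

The proof is in Appendix D.

## 5 Limitations and Conclusion

Our upper bounds assume known propensities and independent assignments. Theorem 1 also assumes that one candidate is exact, and its estimators accept some bias by dropping the first block. Theorem 4 is unbiased and allows misspecification, but for outcomes in $[-1,1]$ its constant depends on overlap.

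The rates are worst cases over candidate sets and populations. The hard population has strongly heterogeneous effects, so it does not contradict the good empirical results in [WM24]. The lattice map can take exponential time, and we do not know whether its rate can be attained in polynomial time.

With balanced assignment and $n$ candidates, one of them exact, the picture is as follows. Double-Double can have variance of order $1/n$. A better separate learner reduces the worst case to $\sqrt{\log n}/n^{3/2}$, and no separable estimator improves on that order. Reaching $\log n/n^2$ requires letting the outcomes of the two arms interact.

## Appendix A: Separable Lower Bound

**Lemma 6.** *Let $G,k\ge1$ be integers with $G^2k\le K/4$. The strata of Section 3 can be chosen so that every separable estimator has $n^2\mathbb E(\hat\tau-\tau)^2\ge Gk/80$, on average over the random population.*

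*Proof.* Exchanging the two arms preserves $m$ and separability, and it negates $\tau$. So we may assume that the units with $p_i\le1/2$ have mass at least $K/2$.

Put $\kappa=K/(4Gk)\ge G$. Each unit has mass at most $1/4$, so we can greedily form $Gk$ strata from these units with masses $K_b\in[\kappa,\kappa+1/4]$. Let

$$K'=\sum_bK_b,\qquad C_b=\sum_{i\in b}(z_i-p_i),\qquad N_b=\sum_{i\in b}z_i.$$

Condition on the estimator's internal randomness. The Horvitz–Thompson estimator is separable, and its error is given by (2). Hence the error of any separable estimator has the form

$$\mathcal E:=n(\hat\tau-\tau)=\sum_bC_b\delta_b+A_1'-A_0',$$

where $A_a'$ depends only on $z$ and the observed outcomes in arm $a$. We construct a variable that is correlated with the sum and orthogonal to both $A_1'$ and $A_0'$.

Fix $z$. Let $X_b\in\{0,1\}^{N_b}$ be the bits $U_i$ of the treated units in stratum $b$, and let $q_\theta(x)=\theta^{|x|}(1-\theta)^{N_b-|x|}$. Let $w_b=1$ if $b$ is active and $w_b=1/G$ otherwise. Define

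$$\Gamma_b=\begin{cases}w_b(2U_b-1)&\text{if $b$ is pure},\\[4pt] -\dfrac{\partial_\theta\log q_\theta(X_b)|_{\theta=\theta_b}}{(G+1)\,\nu(\theta_b)}&\text{if $b$ is mixed}.\end{cases}$$

**Orthogonality.** Given $J$, the strata are independent, and the law of a stratum's treated data does not depend on $J$. So the treated data outside $b$ are independent of $J$ and of the variables of $b$, taken jointly. The same holds for the control data outside $b$. It therefore suffices to check orthogonality within stratum $b$.

For the treated arm, $\mathbb Ew_b=2/(G+1)$. Thus for each $x$,

$$\mathbb E[\Gamma_b\mathbb 1\{X_b=x\}\mid z]=\frac{q_1(x)-q_0(x)}{2(G+1)}-\frac1{2(G+1)}\int_0^1\partial_\theta q_\theta(x)\,d\theta=0.$$

For the control arm, a pure stratum has

$$\Gamma_b=(2V_b-1)\Big(\frac{\mathbb 1\{b\text{ inactive}\}}G-\mathbb 1\{b\text{ active}\}\Big).$$

The second factor has mean zero and is independent of $V_b$. In a mixed stratum, the score has mean zero given $\theta_b$ and the control data.

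It follows that $\Gamma=\sum_bC_b\Gamma_b$ is orthogonal to $A_1'$ and $A_0'$.

**Moments.** Given $(J,z)$, the strata are independent and each $\Gamma_b$ has mean zero. So $\Gamma_b\Gamma_{b'}$ and $\Gamma_b\delta_{b'}$ have conditional mean zero for $b\ne b'$. Also, $\Gamma_b\delta_b$ is the indicator that $b$ is pure and active. Since $\mathbb EC_b^2=K_b$,

$$\mathbb E[\Gamma\mathcal E]=\frac{K'}{2(G+1)}.$$

The score has conditional second moment $N_b/(\theta(1-\theta))$, and $\int_0^1[\theta(1-\theta)\nu(\theta)]^{-1}d\theta=\pi^2$. Therefore

$$\mathbb E[\Gamma_b^2\mid z]=\frac1{2G}+\frac{\pi^2N_b}{2(G+1)^2}.$$

Because $p_i\le2\sigma_i^2$ on the strata,

$$\mathbb E[C_b^2N_b]=K_b\sum_{i\in b}p_i+\sum_{i\in b}\sigma_i^2(1-2p_i)\le K_b(2K_b+1)\le3.5\,\kappa K_b.$$

Consequently $4(G+1)^2\,\mathbb E\Gamma^2\le K'(8G+70\kappa)\le80\kappa K'$. By Cauchy–Schwarz,

$$\mathbb E\mathcal E^2\ge\frac{(\mathbb E[\Gamma\mathcal E])^2}{\mathbb E\Gamma^2}\ge\frac{K'}{80\kappa}\ge\frac{Gk}{80}.\qquad\square$$

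**Lemma 7.** *For every $p$ and $M\ge3$, there is a set $F$ of at most $M$ candidates on which every estimator has worst-case squared error at least $H/(32n^2)$.*

*Proof.* Give each block $b\le\ell$ an independent fair sign $\epsilon_b$. For a unit in that block, let $(y_i^{(1)},y_i^{(0)})$ be $(\epsilon_b,0)$ if $p_i\le1/2$, and $(0,-\epsilon_b)$ otherwise. All other outcomes are zero. There are at most $2^\ell\le M$ possible vectors $m$, and $n\tau=\sum_{b\le\ell}n_b\epsilon_b$.

Let $c_i=\min\{p_i,1-p_i\}\le2\sigma_i^2$. A block has mass at most $5/4$, so its sign goes unobserved with probability

$$\prod_{i\in b}(1-c_i)\ge4^{-\sum_{i\in b}c_i}\ge\frac1{32}.$$

The expected posterior variance of $n\tau$ is therefore at least $H/32$. $\square$

*Proof of Theorem 3.* If $K<4$, then $\Pi<4$ and Lemma 7 suffices, since $H\ge1$. Assume $K\ge4$.

If $M\le9\sqrt K$, take $k=1$ and $G=\min\{\lfloor M/3\rfloor,\lfloor\sqrt K/2\rfloor\}$. Then $Gk\ge M/36\ge\Pi/36$.

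If $M>9\sqrt K$, take

$$k=\min\{\lfloor K/4\rfloor,\lfloor\log_3(M/\sqrt K)\rfloor\},\qquad G=\lfloor\sqrt{K/(4k)}\rfloor.$$

Here $k\ge\min\{K,L\}/8$, so $Gk\ge\sqrt{Kk}/4\ge\Pi/12$.

In both cases $G^2k\le K/4$ and $G3^k\le M$. Lemma 6 completes the proof. $\square$

## Appendix B: Variance Upper Bounds

*Proof of Theorem 4(a).* Let $\Delta=m-(P(u)-P(v))$. By (2), $n(\hat\tau-\tau)$ is the sum of $\sum_i(z_i-p_i)\Delta_i/\sigma_i^2$ and four terms, one for each arm and fold. The treated term for fold $j$ is

$$\sum_{i\notin S_j}\frac{z_i-p_i}{\sigma_i^2}\big(P(u)-P(\tilde u^j)\big)_i.$$

Given the split and the assignments in $S_j$, this term has mean zero and second moment at most $\|P(u)-P(\tilde u^j)\|^2$. The control terms are analogous. Minkowski's inequality gives

$$n\sqrt{\operatorname{Var}\hat\tau}\le\sqrt{\mathbb E\|\Delta\|^2}+2\sqrt{\mathbb E\|P(\tilde u^1)-P(u)\|^2}+2\sqrt{\mathbb E\|P(\tilde v^1)-P(v)\|^2}.\tag{3}$$

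This bounds the full variance, including the second term in [WM24]. It also holds for a random $P$ that is independent of the assignments and the split.

With $B=1$, we have $\|u\|^2,\|v\|^2\le K$. The noise $\xi=\tilde u^1-u$ has independent centered entries with

$$|\xi_i|\le2,\qquad \mathbb E\xi_i^2\le2u_i^2/p_i\le2\sigma_i^2.\tag{4}$$

The control noise satisfies the same bounds $2$ and $2\sigma_i^2$, so we treat only $\xi$.

If $P=0$, then (3) is at most $2\sqrt K$. If $P$ is the projection, then $\|\Delta\|\le n\,\mathrm{sd}_F$. Moreover, (4) gives $\mathbb E\langle\xi,e\rangle^2\le2$ for each unit vector $e$, so $\mathbb E\|P\xi\|^2\le2M$. This settles the first two cases.

For the lattice map, we have

$$LT\ge2\Pi,\qquad sL\le24\Pi,\qquad K/s\le\Pi/16,\qquad s\ge16.$$

Since $L\ge1$ and $Me^{-L}\le\sqrt K/e$,

$$\sum_{\beta\in\mathbb Z^M}e^{-L|\beta|_1}=\Big(\frac{1+e^{-L}}{1-e^{-L}}\Big)^M\le\exp(3Me^{-L})\le e^{1.11\Pi}.\tag{5}$$

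The function $\Lambda$ is convex and even, so $\langle x,\nabla\Lambda(x)\rangle\ge0$. The equation $x(w)+\nabla\Lambda(x(w))=2w$ then gives $\|x(w)\|\le2\|w\|$. Keeping only the term $\beta=0$ in $W$, we obtain

$$W(x)\ge e^{-K/s}\ge e^{-\Pi/16}\qquad\text{for }x\in\{x(u),x(v)\}.\tag{6}$$

**The residuals cancel.** Let $f$ be a candidate and let $x\in\{x(u),x(v)\}$. Shifting $\beta$ by one coordinate matches each term of $W(x\pm f)$ with $|\beta|_1<T$ to a distinct term of $W(x)$, at the cost of a factor of at most $e^{2L}$. By (5) and (6), the terms with $|\beta|_1=T$ sum to at most $e^{-LT+1.11\Pi}\le W(x)$. Hence

$$W(x\pm f)\le(e^{2L}+1)W(x)\le e^{3L}W(x).\tag{7}$$

Now write $x=x(u)$, $x'=x(v)$ and $d=x-x'-f$. Convexity of $\Lambda$ at $x$ and at $x'$, followed by (7), gives

$$\begin{aligned}-\langle P(u)-P(v),d\rangle&\le\Lambda(x'+f)+\Lambda(x-f)-\Lambda(x)-\Lambda(x')\\&=-\langle f,d\rangle+2s\log\frac{W(x'+f)\,W(x-f)}{W(x')\,W(x)}\\&\le-\langle f,d\rangle+12sL.\end{aligned}$$

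With $r=m-f$, we have $P(u)-P(v)-f=r-\Delta$ and $d=r+\Delta$. Therefore

$$\|\Delta\|^2\le\|m-f\|^2+288\,\Pi.\tag{8}$$

**The map is stable.** Put $x_0=x(u)$, $a_0=P(u)$, $x_1=x(u+\xi)$ and $a_1=P(u+\xi)$. The function

$$D(h)=\Lambda(x_0+h)-\Lambda(x_0)-\langle a_0,h\rangle$$

is convex and nonnegative, and its gradient at $x_1-x_0$ is $a_1-a_0$. Since $2\xi-(x_1-x_0)=a_1-a_0$, convexity gives

$$\|a_1-a_0\|^2\le D(2\xi).$$

Let $\mu$ be the law of $Z_\beta$ when $\beta$ is drawn in proportion to the terms of $W(x_0)$. Then $a_0=\mathbb E_\mu Z$ and

$$D(2\xi)=2s\log\mathbb E_\mu\exp\big(\langle\xi,Z-a_0\rangle/s\big).$$

The clipping of the candidates gives $|(Z-a_0)_i|/(s\sigma_i^2)\le4T/s=1/2$. Using Jensen's inequality, (4), and $e^t\le1+t+t^2$ for $|t|\le1$, we get

$$\mathbb ED(2\xi)\le2s\log\mathbb E_\mu\exp\big(2\|Z-a_0\|^2/s^2\big).\tag{9}$$

By (5) and (6),

$$\mathbb E_\mu\exp\Big(\frac{\|Z-x_0\|^2}{4s}\Big)=\frac{\sum_{|\beta|_1\le T}e^{-2L|\beta|_1}}{W(x_0)}\le e^{\lambda},\qquad\lambda:=1.2\,\Pi.$$

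Two further uses of Jensen's inequality, the second requiring $s\ge16$, give

$$\|a_0-x_0\|^2\le4s\lambda,\qquad\log\mathbb E_\mu\exp\big(4\|Z-x_0\|^2/s^2\big)\le16\lambda/s.$$

Substituting $\|Z-a_0\|^2\le2\|Z-x_0\|^2+2\|a_0-x_0\|^2$ in (9), we conclude that

$$\mathbb E\|P(u+\xi)-P(u)\|^2\le64\lambda\le81\,\Pi.$$

Together with (3) and (8), this gives $n\sqrt{\operatorname{Var}\hat\tau}\le n\,\mathrm{sd}_F+(17+36)\sqrt\Pi$. We used $K$ only as an upper bound on the total mass. $\square$

*Proof of Theorem 4(b).* Rescale and clip as before. For $|t|\le2\sigma_i^2$, define the observable loss

$$\mathcal L_i(t)=\frac{z_i(y_i^{(1)}-t)^2}{p_i^2}+\frac{(1-z_i)(y_i^{(0)}-t)^2}{(1-p_i)^2}.$$

Its expectation is $(m_i-t)^2/\sigma_i^2+(y_i^{(1)}-y_i^{(0)})^2$. The loss is the square of an affine function bounded by 3 in absolute value, so $e^{-\mathcal L_i/18}$ is concave.

Visit the units in order. Let $\hat y_i$ be the average of the entries $f_i$ over $f\in F$, with weights proportional to $\exp(-\sum_{j<i}\mathcal L_j(f_j)/18)$. By concavity, step $i$ multiplies the total weight by at most $e^{-\mathcal L_i(\hat y_i)/18}$. Thus, for every $f\in F$,

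$$\sum_i\mathcal L_i(\hat y_i)\le\sum_i\mathcal L_i(f_i)+18\log M.$$

Use (1) with $f^{(1)}=f^{(0)}=\hat y$. The summands of (2) are martingale differences, so the estimator is unbiased and $n^2\operatorname{Var}\hat\tau=\mathbb E\|m-\hat y\|^2$. Taking expectations in the last display proves the claim. $\square$

## Appendix C: Arbitrary Propensities

*Proof of Theorem 1.* Since $M\ge K$, we have $L\ge\frac12\log M$. The lower bounds follow from Lemma 7 and Theorem 3.

For the upper bounds, discard the first block. This changes $n\tau$ by at most $2n_1\le2\sqrt H$. All sets below consist of the remaining units. We may assume $F\subset[-1,1]^n$, because $m$ lies in this cube.

**A rough fit.** For $g\in F$, define

$$g_i^{(1)}=\frac{g_i\,\mathbb 1\{p_i\le1/2\}}{1-p_i},\qquad g_i^{(0)}=\frac{g_i\,\mathbb 1\{p_i>1/2\}}{p_i}.$$

The candidate $g=m$ satisfies, for every $i$,

$$|y_i^{(1)}-g_i^{(1)}|\le2p_i,\qquad|y_i^{(0)}-g_i^{(0)}|\le2(1-p_i).\tag{10}$$

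Split the units into $I_1,I_2$ by fair coins. The treated arm picks the first $g\in F$ that satisfies the first inequality of (10) on all treated units of $I_1$. The control arm likewise picks $h\in F$, using the second inequality on its own units of $I_1$. Let $E$ be the set of all units at which $g$ violates the first inequality or $h$ violates the second.

A candidate whose violations have mass $t$ passes the corresponding check with probability at most $e^{-t/2}$. By a union bound and integration,

$$\mathbb E\,\mathrm{mass}(E)\le2(2\log M+2)\le12\ell.$$

A unit in block $b\ge2$ has $\sigma_i^{-2}\le n_{b-1}$, since the preceding block has mass at least 1. Treating the blocks $b\le\ell$ and $b>\ell$ separately,

$$\sum_{i\in E}\sigma_i^{-2}\le\sum_{b=2}^\ell n_bn_{b-1}+n_\ell^2\,\mathrm{mass}(E)\le H+\frac H\ell\,\mathrm{mass}(E).$$

The expectation of this sum is at most $13H$.

**Fitting the remainder.** Condition on the split and on the assignments in $I_1$. On $I_2$, write

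$$y^{(1)}=g^{(1)}+\bar y^{(1)}+e^{(1)},\qquad y^{(0)}=h^{(0)}+\bar y^{(0)}+e^{(0)},$$

where $\bar y^{(1)}$ and $\bar y^{(0)}$ are the residuals clipped to the ranges in (10). The overflows $e^{(1)},e^{(0)}$ vanish outside $E$ and are bounded by 3.

Let $\bar m$ and $m^e$ be the analogues of $m$ for $\bar y$ and $e$. Then $\mathbb E\|m^e\|^2\le117H$. Moreover, $\bar m+m^e$ belongs to the restriction to $I_2$ of the known set

$$F'=\big\{f-f'\,\mathbb 1\{p\le1/2\}-f''\,\mathbb 1\{p>1/2\}:\ f,f',f''\in F\big\},$$

which has at most $M^3$ elements.

Estimate the total effect on $I_2$ by adding three quantities:

1. the known sum $\sum_{i\in I_2}(g_i^{(1)}-h_i^{(0)})$;
2. the Horvitz–Thompson estimate of the total effect for $e$;
3. the estimate of the total effect for $\bar y$ from Theorem 4, with $B=2$ and class $F'$.

With part (a), this estimator is separable, because each arm needs only its own rough fit. Its conditional root mean squared error is at most

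$$2\|m^e\|+106\sqrt{\Pi(M^3,K)},$$

and $\Pi(M^3,K)=O(\min\{K,\sqrt{K\log M}\})$.

For an unrestricted estimator, use part (b) when $\log M\le K$. Otherwise use Horvitz–Thompson for $\bar y$, which has variance at most $16K$. The conditional root mean squared error is then at most $2\|m^e\|+O(\sqrt{\min\{\log M,K\}})$. The last term is $O(\sqrt H)$, because $H\ge\min\{\ell,n\}$.

Exchange $I_1$ and $I_2$, add the two estimates, and divide by $n$. Minkowski's inequality gives both upper bounds. $\square$

*Proof of Corollary 2.* We have $K\asymp n$ and $\ell\asymp\log n$. The first $j$ units have mass of order $j^{1+1/\gamma}n^{-1/\gamma}$. So block $b\le\ell$ ends at an index of order $(b^\gamma n)^{1/(\gamma+1)}$, and $n_b\asymp(n/b)^{1/(\gamma+1)}$.

It follows that $H\gtrsim\ell(n/\ell)^{2/(\gamma+1)}$, with a matching upper bound when $\gamma>1$. The additional term in Theorem 1 has order $\ell(n/\ell)^{1/2}$. Comparing the two proves the claim. $\square$

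## Appendix D: The Lasso Map

*Proof of Theorem 5.* If $\log(Mn)>n$, take $P=0$, which has standard deviation $O_\eta(n^{-1/2})$. Otherwise, let $\zeta$ have independent entries $N(0,\sigma_i^2)$, and set

$$\rho=\frac{\sqrt{2\pi}}{\eta^2},\qquad a=\rho\Big(\frac n{\log(Mn)}\Big)^{1/6},\qquad t=a\sqrt{8n\log(2Ma^4)}.$$

Let $P_0(x)$ be the fitted vector of the Lasso problem

$$\min_\beta\ \tfrac12\Big\|x-\sum_j\beta_jd_j\Big\|^2+t|\beta|_1.$$

By Lasso duality, $x-P_0(x)$ is the projection of $x$ onto $\mathcal K=\{x:\max_j|\langle x,d_j\rangle|\le t\}$. Run Algorithm 1 with $P(w)=P_0(w+a\zeta)$, using the same $\zeta$ in all four fits.

**The residuals cancel.** The vector $\Delta$ in (3) is the difference of the projections of $u+a\zeta$ and $v+a\zeta$ onto $\mathcal K$. Projections are firmly nonexpansive, so for $f\in F$,

$$\|\Delta\|^2\le\langle\Delta,m\rangle\le\|\Delta\|\,\|m-f\|+2t.$$

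Hence $\|\Delta\|^2\le\|m-f\|^2+4t$.

**The map is stable.** The function $\Phi(x)=\frac12\operatorname{dist}(x,\mathcal K)^2$ is convex, and its gradient $P_0$ is 1-Lipschitz. Therefore

$$\|P_0(x+\xi)-P_0(x)\|^2\le2\big(\Phi(x+\xi)-\Phi(x)-\langle P_0(x),\xi\rangle\big).$$

The entries of $\xi=\tilde u^1-u$ are independent, centered, and bounded by $2/\eta\le2\sigma_i/\eta^2$. The expectation of a convex function can only increase if we replace each entry by a random sign times $2\sigma_i/\eta^2$. By Jensen's inequality, it can only increase again if we then replace each entry by an independent $N(0,\rho^2\sigma_i^2)$ variable.

Let $\phi(b)=\mathbb E\Phi(u+b\zeta)$, which is convex and nonnegative. Since $a\ge\rho$,

$$\mathbb E\|P(u+\xi)-P(u)\|^2\le2\big(\phi(\sqrt{a^2+\rho^2})-\phi(a)\big)\le\frac{\rho^2}{a^2}\,\phi(2a).$$

A Gaussian union bound gives $\Pr(2a\zeta\notin\mathcal K)\le a^{-4}$. Also $\mathbb E\|\zeta\|^4\le3n^2$. By Cauchy–Schwarz,

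$$\phi(2a)\le\|u\|^2+4a^2\,\mathbb E\big[\|\zeta\|^2\mathbb 1\{2a\zeta\notin\mathcal K\}\big]\le n/\eta+7n.$$

The same bound holds for the control arm. Both $t$ and $n/a^2$ are $O_\eta(n^{2/3}\log^{1/3}(Mn))$, so (3) proves the upper bound.

**Lower bound.** Apply Lemma 6 with $G=k=\lfloor(K/4)^{1/3}\rfloor$. For each stratum $b$, define a feature by $(d_b)_i=k\sigma_i^2\,\mathbb 1\{i\in b\}$, and let any remaining features be zero. There are $k^2\le n^{2/3}$ strata, and

$$\|d_b\|^2=k^2K_b\le K/2\le n.$$

We have $m=\frac1k\sum_b\delta_bd_b\in F$, because at most $k$ of the $\delta_b$ are nonzero. Lemma 6 gives mean squared error at least $k^2/(80n^2)$. Since $K\ge\eta n/2$, this is at least a constant depending on $\eta$ times $n^{-4/3}$. $\square$
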